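# One New Friend Each: Growing Influence Networks and the Wisdom of Crowds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bullo, Fagnani and Franci proved that, under equal-neighbor French–DeGroot averaging on a fixed undirected graph, a large crowd whose average opinion is accurate after one round is accurate at each later round. We ask whether this remains true when friendships are only dropped, or only added, during the discussion.

It remains true when friendships are dropped, provided nobody becomes isolated. It fails when they are added, and we determine the worst case. If $n$ individuals have degrees between $d$ and $D$ throughout the growth, a family of $o(n)$ of them holds at most a share $1-d/D+o(1)$ of the influence on the average opinion. Conversely, for all integers $2\le d<D$, all $\varepsilon>0$ and infinitely many $n$, we construct a connected $d$-regular network that grows into a $D$-regular one in $O(\log n)$ rounds, after which a family of bounded size permanently holds a share of at least $1-d/D-\varepsilon$. The order $\log n$ is optimal. In particular, if people on a cycle make one new friend each, with suitable partners and on a suitable timetable, a bounded group can acquire almost one third of all influence.

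## 1. Introduction

*Problem description and motivation.* In the naïve learning model of Golub and Jackson [9], individuals start from independent unbiased estimates of a parameter and repeatedly average the opinions of their neighbors. The crowd is wise when no single initial error keeps a non-vanishing weight in the outcome. Bullo, Fagnani and Franci [3] follow the average opinion round by round and find that equal-neighbor averaging is unusually well behaved. If nobody is prominent in the first round, then nobody ever is. In particular, it suffices that the ratio of the largest to the smallest degree be $o(n)$.

They apply this result to preferential attachment graphs, where the network finishes growing before the discussion begins. What if the two happen together? Can a crowd lose its wisdom merely by making new friends?

The question is sharpest when all degrees stay between two constants $d$ and $D$. Every snapshot of the network then passes the test of [3] by a wide margin, and each individual changes neighborhood at most $D-d$ times in the whole history.

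*Literature review.* The closest work is [3], which lists time-varying weights as a direction for future research. The effect of influence on the accuracy of finite groups is studied in [17]. Graphs that are allowed to oscillate can make averaging and random walks behave very differently from the static case [2, 12, 16]. Such examples modify the same vertices over and over, which our setting forbids.

Random walks among monotone conductances are studied in [1]. When the conductances increase along the walk, heat kernel and merging estimates are known [5, 6, 15]. Influence propagates backward in time, so a *growing* social network corresponds to *decreasing* conductances, and these estimates do not apply. In the decreasing case, Li and Park [14] show that the walk need not inherit transience from the limiting network. Their example uses unbounded conductances on an infinite graph. Here all edges have unit weight, the graphs are finite with bounded degrees, and the walk starts in equilibrium.

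Our proofs borrow four ideas. The comparison of measures in Section 2 appears in [6, Remark 1.9]. The swap in Lemma 3.4 is classical countercurrent exchange; see [4, 8, 10] for related uses of pairwise equalization. Lemma 3.5 is a drift argument in the style of [11]. Lemma 4.1 uses resolvent approximation of semigroups [7], as is done for metastability in [13].

*Contributions.* First, we extend the one-round criterion of [3] to networks that lose edges without isolating anyone. Only the initial graph needs to be inspected.

Second, for growing networks with degrees in $[d,D]$, we bound the influence of a family in terms of the ratio $d/D$, the number of changes, and the number of new edges.

Third, and mainly, we show that families of bounded size can come arbitrarily close to the first of these bounds in logarithmic time, for every pair $2\le d<D$. The networks and timetables are designed for this purpose, independently of the opinions, and the constants are very large.

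*Paper organization.* Section 2 gives the model and the upper bounds. Section 3 states the main theorem and builds its mechanism in a weighted model. Section 4 transfers the mechanism to simple graphs and completes the proof. Section 5 concludes.

### 1.1. Review of notation and preliminary concepts

Graphs are finite, simple and undirected, with no isolated vertices. The *equal-neighbor matrix* of a graph has $P_{xy}=1/\deg x$ for $y\sim x$ and zero entries otherwise. It satisfies $\deg^\top P=\deg^\top$. Inequalities between vectors are entrywise. We write
$$\Delta F(x)=\sum_{y\sim x}(F(y)-F(x)),\qquad \mathcal E(F)=\sum_{\text{edges }xy}(F(x)-F(y))^2 .$$

**Lemma 1.1 (Two standard random walk estimates).** *In a connected graph with $n$ vertices and degrees at most $D$:*

(i) *$P^k_{xy}\le C_D(k^{-1/2}+n^{-1})$ for all $x,y$ and $k\ge2$;*

(ii) *the expected exit time from a set of $j<n$ vertices is at most $Dj^2$.*

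*Proof.* Let $\gamma(y)=\sum_{i<2t}P^i_{xy}/\deg y$. Then $-\Delta\gamma\le\mathbf 1_x$. Summing over superlevel sets shows that $\gamma$ changes by at most $1$ along each edge. Hence at least $\min\{n,\gamma(x)/2\}$ vertices have $\gamma\ge\gamma(x)/2$. Since $\sum_y\gamma(y)\le2t$, we get $\gamma(x)=O(\sqrt t+t/n)$.

By reversibility, $P^{2i}_{xx}$ is nonincreasing in $i$, so $tP^{2t}_{xx}\le D\gamma(x)$. Cauchy–Schwarz gives $(P^k_{xy})^2\le D\,P^{2\lfloor k/2\rfloor}_{xx}P^{2\lceil k/2\rceil}_{yy}$, which proves (i).

For (ii), let $\gamma(y)$ be the expected number of visits to $y$ before the exit, divided by $\deg y$. It again changes by at most $1$ along edges, and it vanishes outside the set. Thus $\gamma\le j$. ∎

## 2. Wisdom in monotone networks: definitions and basic results

Let $G_1,G_2,\dots$ be deterministic graphs on $\{1,\dots,n\}$, with degree vectors $\deg_k$ and equal-neighbor matrices $P_k$. Opinions evolve by
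$$x(k)=P_k\,x(k-1),$$
where the $x_i(0)$ are independent Gaussians with mean $\mu$ and variance $\sigma^2>0$. The average opinion at time $k$ is $\chi(k)^\top x(0)$, where
$$\chi(k)^\top=\tfrac1n\mathbf 1^\top P_kP_{k-1}\cdots P_1. \tag{2.1}$$
The *influence* of a family $B$ is $\chi_B(k)=\sum_{j\in B}\chi_j(k)$. By (2.1), $\chi(k)$ is the law of a random walker who starts at a uniform vertex and takes one step in each of $G_k,\dots,G_1$, in that order.

The average opinion has variance $\sigma^2\|\chi(k)\|_2^2$, and $\|\chi\|_\infty^2\le\|\chi\|_2^2\le\|\chi\|_\infty$. The notions of [3] therefore take the following form.

**Definition 2.1 (Monotone networks and wisdom).** A network $(G_k)$ is *growing* if $G_k\subseteq G_{k+1}$ for all $k$, and *shrinking* if $G_k\supseteq G_{k+1}$ for all $k$. A sequence of networks with $n\to\infty$ is

(i) *one-time wise* if $\|\chi(1)\|_\infty\to0$;

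(ii) *finite-time wise* if $\|\chi(k)\|_\infty\to0$ for each fixed $k$;

(iii) *pre-uniformly wise* if $\sup_k\|\chi(k)\|_\infty\to0$;

(iv) *wise* if $\chi(\infty)=\lim_k\chi(k)$ exists and $\|\chi(\infty)\|_\infty\to0$.

**Theorem 2.2 (Dropping friendships preserves wisdom).** *In a shrinking network, for all $j$ and $k\ge1$,*
$$\chi_j(k)\le\frac{\deg_1(j)}{n\min_i\deg_k(i)}\qquad\text{and}\qquad\chi_j(k)\le\chi_j(1)^{1/2}.$$
*Hence a sequence of shrinking networks is pre-uniformly wise if and only if it is one-time wise.*

*Proof.* If $\nu\le c\deg_t$, then $\nu^\top P_t\le c\deg_t^\top$. Moreover $\deg_t\le\deg_{t-1}$. Starting from the uniform vector with $c=1/(n\min_i\deg_k(i))$ gives the first bound.

The same argument shows that $\nu^\top=\frac1n\mathbf 1^\top P_k\cdots P_2$ satisfies $\nu\le\deg_1/n$. Summing over the neighbors $i$ of $j$ in $G_1$,
$$\chi_j(k)^2=\Big(\sum_i\frac{\nu_i}{\deg_1(i)}\Big)^2\le\sum_i\frac{\nu_i}{\deg_1(i)^2}\le\frac1n\sum_i\frac1{\deg_1(i)}=\chi_j(1).\qquad∎$$

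For a fixed graph, the second bound is proved in [3, Section 5] with an additional factor $2$.

**Proposition 2.3 (Limits on influence in growing networks).** *Consider a growing network whose degrees always lie in $[d,D]$, and a family $B$.*

(i) *For all $k$, $\chi_B(k)\le1-\frac dD\big(1-\frac{|B|}n\big)$.*

(ii) *If there are at most $m$ distinct graphs among $G_1,\dots,G_k$, then $\chi_B(k)\le(D/d)^m|B|/n$.*

(iii) *If $G_k$ has $m$ more edges than $G_1$, then $\chi_B(k)\le(D|B|+2m)/(dn)$.*

*Proof.* (i) The uniform vector is at least $\deg_k/(Dn)$. Reversing the inequalities in the previous proof gives $\chi_j(k)\ge\deg_1(j)/(Dn)\ge d/(Dn)$. Now sum over $j\notin B$.

(ii) Since $\mathbf 1\le\deg_t/d$, every power of $P_t$ has column sums at most $D/d$. The product in (2.1) consists of at most $m$ such powers.

(iii) Run the dynamics from $x(0)=\mathbf 1_B$, so that $0\le x(t)\le\mathbf 1$. Averaging preserves $\deg^\top x$, and a new edge raises it by at most $2$. Hence $dn\,\chi_B(k)\le\deg_k^\top x(k)\le D|B|+2m$. ∎

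## 3. The maximal influence of a bounded family in a growing network

**Theorem 3.1 (A bounded family can capture all the available influence).** *Let $2\le d<D$ be integers and let $\varepsilon>0$. There is a constant $C=C(d,D,\varepsilon)$ such that, for infinitely many $n$, there exist a growing network on $n$ individuals, a time $T\le C\log n$ and a family $B$ with $|B|\le C$ for which*

(i) *$G_1$ is $d$-regular and contains a Hamilton cycle;*

(ii) *$G_T$ is $D$-regular, and $G_k=G_T$ for all $k\ge T$;*

(iii) *$\chi_B(k)\ge1-d/D-\varepsilon$ for all $k\ge T$.*

Take $\varepsilon<1-d/D$. By Proposition 2.3, the constant $1-d/D$ cannot be increased, even for families of size $o(n)$. The orders $\log n$ for the time and $n$ for the number of new edges are also optimal. From time $T$ on, the average opinion is constant and has variance at least $\sigma^2(1-d/D-\varepsilon)^2/C$. These networks are thus finite-time wise but not wise, which [3] rules out for fixed equal-neighbor networks.

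**Example 3.2 (One new friend each).** For $d=2$ and $D=3$, the initial graph is a cycle and the new edges form a perfect matching. A bounded family acquires influence at least $1/3-\varepsilon$. If the same $T$ graphs are used in the opposite order, Theorem 2.2 shows that no individual ever has influence above $3/(2n)$. Taking $D=d+1$ with $d$ large shows that no fixed bound greater than $1$ on the degree ratio guarantees wisdom.

Throughout the proof, $K=D/d>1$ and time runs in the walker's direction, so edges are deleted. We first work in a weighted model, where the walker's law behaves like a gas in a system of vessels.

**Definition 3.3 (Compartmental systems).** A *compartmental system* consists of *cells* $a$ with volumes $v_a>0$ and undirected *pipes* $e=ab$, $a\ne b$, with conductances $c_e>0$. A *state* declares some pipes closed and some cells compressed. The current volume $\tilde v_a$ is $v_a/K$ if $a$ is compressed, and $v_a$ otherwise. A *particle* moves in continuous time with generator
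$$\mathcal Lf(a)=\frac1{\tilde v_a}\sum_{e=ab\text{ open}}c_e\,(f(b)-f(a)).$$
A *schedule* is a sequence of time intervals, called *epochs*, with one state for each. Closed pipes must stay closed and compressed cells must stay compressed. Connectedness of the system refers to all pipes, open or closed.

Each cell can be compressed only once. The next lemma nevertheless achieves an arbitrarily large compression, by passing the gas on to fresh cells.

**Lemma 3.4 (A pump).** *For every $\delta\in(0,1)$ and $\tau>0$ there are a finite connected system of total volume $1$, an outlet cell $o$ with $v_o\le\delta$, and a schedule of finitely many epochs and total length $\tau$, such that a particle with initial law $v$ ends at $o$ with probability at least $1-1/K-\delta$.*

*Proof.* To *pool* two cells is to redistribute their total probability in proportion to their current volumes.

Any finite sequence of poolings and compressions of distinct cells can be approximated by a schedule. Give the $i$th pooling its own pipe, of conductance $\omega^{-2i}$. Let epoch $i$ have length $\omega^{2i+1}$, and close pipe $i$ when that epoch ends. Perform the compressions between epochs. During epoch $i$, conductance times duration equals $\omega$ for pipe $i$ and is at most $1/\omega$ for the other open pipes. As $\omega\to\infty$, the transition matrix of the epoch therefore tends to the $i$th pooling. Rescaling conductances and time makes the total length $\tau$.

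Next we show that poolings can nearly swap two groups. Let $a_1,\dots,a_m,b_1,\dots,b_m$ have equal current volumes, and start from the uniform law on the $a_i$. Pool every pair $(a_i,b_j)$, in lexicographic order of $(i,j)$. A particle involved in pooling $(i,j)$ proceeds to $(i,j+1)$ or to $(i+1,j)$, with equal probabilities. Starting from $a_i$, it ends in the first group exactly when it makes $m$ steps of the first kind before $m-i+1$ steps of the second kind. This is the event of at least $m$ heads in $2m-i$ fair tosses, which has probability at most $e^{-i^2/(4m)}$ by Hoeffding's inequality.

The probability left in the first group is thus at most $\sqrt{\pi/m}$. No cell ever holds more than $1/m$. So the final law is within $\sqrt{\pi/m}$, in total variation, of the uniform law on the $b_j$.

Now choose $J$ with $K^{-J}\le\delta^2/16$, and then $m$ with $J\sqrt{\pi/m}\le\delta/4$. Take an outlet of volume $\delta/4$ and groups $0,\dots,J$, where group $j$ has $m$ cells of volume $\beta K^{-j}/m$. The constant $\beta$ makes the total volume $1$, so
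$$1\ge\beta\ge(1-\delta/4)(1-1/K).$$
For $j=0,\dots,J-1$, compress group $j$ and then swap it with group $j+1$. Finally, pool the cells of group $J$ with $o$, one at a time.

The last stage leaves probability at most $v_a/v_o$ in each cell $a$ of group $J$, hence at most $\delta/4$ in that group. A particle starting uniformly in group $0$ therefore ends at $o$ with probability at least $1-\delta/2$. Since $\beta(1-\delta/2)\ge1-1/K-3\delta/4$, a large $\omega$ completes the proof. ∎

A single pump cannot prove the theorem, because the range of its conductances is unbounded as $\delta\to0$. Using a fixed pump $\log n$ times in series also fails, because each use loses a constant fraction of the gas. We therefore arrange that a particle missed by one pump is carried along to fresh ones.

*The conveyor.* Let $r\ge1$ be an integer and put $p=(1-1/K)/2$. Fix a pump with
$$\delta=\min\{p,\;4^{-r}/(Kr)\},\qquad\tau=1/3,$$
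and write $v_i$ for its volumes. Take one copy, called a *block*, for each pair $(u,\ell)$. Here $u$ is a node of the infinite rooted $4$-ary tree, with depth $|u|$, and the *layer* $\ell$ is a nonnegative integer.

To join two blocks with *strength* $c$ means to put a pipe of conductance $cv_iv_j$ between each cell $i$ of one and each cell $j$ of the other. Add the following pipes.

- *Forward pipes:* for each child $u'$ of $u$, join $(u,\ell)$ and $(u',\ell+1)$ with strength $1$.
- *Return pipes:* for each child $u'$ of $u$ and $\ell\ge1$, join $(u,\ell)$ and $(u',\ell-1)$ with strength $5$. These pipes close at time $\ell$.
- *Lifts:* if $|u|\ge r$, let $u^*$ be the ancestor $r$ generations above $u$. Join the outlet of $(u,\ell)$ to each cell $j$ of $(u^*,\ell)$, with conductance $v_ov_j$.

The pumps of layer $\ell$ run their schedule during $[\ell+\frac13,\ell+\frac23]$. Before that, their cells are uncompressed and their internal pipes are open. Afterwards their internal pipes are all closed.

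Forward and return pipes keep the particle near layer $t$ at time $t$, at the cost of a bounded drift away from the root. Each successful pumping allows it to gain $r$ generations.

A *truncation* keeps finitely many blocks and the pipes among them. A block $(u,\ell)$ is *interior* if the truncation keeps all $(u',\ell')$ with $|u'|\le|u|+r$ and $\ell'\le\ell+r$. For a parameter $\alpha\in(0,1]$, define on the cells of block $(u,\ell)$
$$U_t=2^{|\ell-t|},\qquad\varphi_t=1+\alpha U_t,\qquad V_t=2^{|u|/r}\varphi_t .$$

**Lemma 3.5 (Drift toward the root).** *There are $r$, $\alpha$ and $\rho\in(0,1)$, depending only on $K$, with the following property. In every truncation and for every integer $t\ge0$, the transition matrix $\Pi_t$ from time $t$ to time $t+1$ satisfies*
$$\Pi_tV_{t+1}\le\rho V_t+1\quad\text{on all interior blocks.}$$

*Proof.* In cell $i$ put $s=v_i/\tilde v_i\in\{1,K\}$. The particle jumps at rate $sc$ to a block joined with strength $c$ by open pipes, and it lands there with law $v$. Call these jumps *ordinary*. Their total rate is at most $30K$. The particle ascends a lift at rate $s$ from an outlet that has one. It descends lifts at total rate at most $s4^rv_o\le1/r$.

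Generate these three kinds of jump by thinning independent Poisson clocks of rates $30K$, $K$ and $1/r$. Let $Y$ and $Y'$ count the rings of the first and third clocks in $[t,t+1]$. Let $X$ be the particle, started at time $t$ in block $(u,\ell)$. Functions written without an argument are evaluated at $X_t$. Steps 1–3 concern the untruncated conveyor.

*Step 1: the layer.* During $[t,t+1)$, the return pipes between layers $\ell'$ and $\ell'-1$ are open exactly when $\ell'>t$.

- In a layer below $t$, the layer increases at rate $4s$ and decreases at rate at most $s$. So $\mathcal LU_t\le s(-2+1)U_t$.
- In a layer above $t$, it decreases at rate at least $20s$ and increases at rate at most $9s$. So $\mathcal LU_t\le s(-10+9)U_t$.
- In layer $t$, we have $U_t=1$ and $\mathcal LU_t\le30K$.

Thus $\mathcal LU_t\le-U_t+31K$ everywhere. Since $U_{t+1}\le2U_t$ and $2/e<3/4$,
$$\mathbb E\,U_{t+1}(X_{t+1})\le\tfrac34U_t+b,\qquad b=62K. \tag{3.1}$$

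*Step 2: capture.* Let $\mathcal C$ be the event that the particle ascends a lift during $[t,t+1]$. We claim that if $U_t<8b$ and $|u|\ge r$, then $\mathbb P(\mathcal C)\ge p_0$, where $p_0>0$ depends only on $K$.

Put $j=|\ell-t|$ if $\ell\ne t$, and $j=2$ otherwise. There is a route of $j$ ordinary jumps, each to a child, that ends in layer $t$. Consider the event that the first clock rings exactly $j$ times, all before $t+\frac13$, the second rings exactly once, after $t+\frac23$, and the third does not ring. Its probability is bounded below in terms of $K$.

Given such clocks, the particle follows the route with probability at least $(30K)^{-j}$. It lands with law $v$, which is stationary until the pump starts. It is then at the outlet at time $t+\frac23$ with probability at least $p$. It stays there until the second clock rings, and then ascends with probability at least $1/K$. This proves the claim.

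*Step 3: contraction.* Set $\alpha=p_0/(2b)$. By (3.1) and $\varphi_{t+1}\ge1$,
$$\mathbb E\big[(1-\tfrac12\mathbf 1_{\mathcal C})\varphi_{t+1}(X_{t+1})\big]\le\varphi_t-\tfrac\alpha8U_t+\big(\alpha b-\tfrac\alpha8U_t-\tfrac12\mathbb P(\mathcal C)\big).$$
The last parenthesis is always at most $\frac12$. By Step 2, it is nonpositive when $|u|\ge r$. Since $U_t\ge\varphi_t/2$,
$$2^{|u|/r}\,\mathbb E\big[(1-\tfrac12\mathbf 1_{\mathcal C})\varphi_{t+1}(X_{t+1})\big]\le(1-\tfrac\alpha{16})V_t+1. \tag{3.2}$$

*Step 4: depth and truncation.* With or without truncation, the depth increases by at most $Y+rY'-r\mathbf 1_{\mathcal C}$, and $\varphi_{t+1}(X_{t+1})\le2^{Y+1}\varphi_t$. Couple the two particles by suppressing jumps to missing blocks. From an interior block, they agree on the event $\{Y\le r,\ Y'=0\}$. Hence (3.2) gives
$$\Pi_tV_{t+1}\le(1-\tfrac\alpha{16}+e_r)V_t+1,\qquad e_r=\mathbb E\Big[2^{Y+1}\big(2^{Y/r+Y'}-\mathbf 1_{\{Y\le r,\,Y'=0\}}\big)\Big].$$
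Here $Y$ and $Y'$ are independent Poisson variables with means $30K$ and $1/r$, so $e_r\to0$ as $r\to\infty$. Since $\alpha$ does not depend on $r$, we may take $\rho=1-\alpha/32$ and $r$ large. ∎

## 4. Realization of compartmental systems by equal-neighbor matrices

We now replace cells and pipes by pieces of a regular graph. The approximation must be uniform in the number of cells.

Let $M\ge2$. A finite system with a schedule is *$M$-bounded* if all volumes, conductances and epoch lengths lie in $[1/M,M]$, and each cell meets at most $M$ pipes. A positive function $\phi$ on cells is *$M$-tame* if its values at the two ends of every pipe, open or closed, differ by a factor of at most $M$.

Fix a connected $M$-bounded system and a large integer $q$, and put
$$N=q^{10},\qquad R=q^7,\qquad S=NR=q^{17}.$$
Until the end of Lemma 4.1, the symbols $O(\cdot)$ and $o(\cdot)$ refer to $q\to\infty$ and depend only on $d$, $D$ and $M$.

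*Pieces.* Let $\Sigma\subseteq\mathbb Z_m$ consist of $D$ residues, including $0,\dots,d-1$. The edges $\{2i,2i+2s-1\}$ with $s\in\Sigma$ form a $D$-regular graph on $\mathbb Z_{2m}$. Call an edge *old* if $s\in\{0,\dots,d-1\}$, and *new* otherwise. The old edges with $s\in\{0,1\}$ form a Hamilton cycle, the *rim*. We use two kinds of piece.

- A *bead* has $m=D$, so it is a copy of $K_{D,D}$.
- The *village* $\Omega_a$ of cell $a$ has $m=\lceil v_aN/(2D)\rceil$ and $\Sigma=\{0,\dots,D-2\}\cup\{q^5\}$. Its edges with $s=q^5$ are called *chords*.

*Cables.* A *switch* takes edges $xx'$ and $yy'$ from two different pieces, both on the rim or both new, and replaces them by $xy$ and $x'y'$. The replacements are old in the first case and new in the second. Each vertex keeps $d$ old and $D-d$ new edges. Within a piece, we always switch vertex-disjoint edges.

A *cable* is a row of beads, with consecutive beads joined by rim switches. For each pipe $ab$, attach a cable to $\Omega_a$ by a rim switch and to $\Omega_b$ by a new switch. For each pipe of a fixed spanning tree of the system, attach a second cable of $q^8$ beads, called a *tie*, by rim switches at both ends.

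The rim switches form a spanning tree on the set of pieces, and each one merges two cycles. The resulting graph is therefore simple and $D$-regular, and its old edges form a $d$-regular graph with a Hamilton cycle.

A bead with two disjoint edges removed is connected. It has an automorphism exchanging the endpoints of each removed edge. By this symmetry and the series law, a cable of $j$ beads has resistance $(j+1)/2+j\varrho_D$ between its two villages, where $\varrho_D$ depends only on $D$. We can thus give the cable of pipe $e$ a length $O(R)$ and a conductance $(1+o(1))c_e/R$. A tie has conductance $o(1/R)$.

*States.* Each rim edge of a village lies on a hexagon made of two consecutive chords and four rim edges. Choose the $O(1)$ switched rim edges to have disjoint such hexagons. The *skeleton* consists of the chords of these hexagons and every $q$th chord. Choose the switched new edges outside the skeleton.

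To compress $a$, delete all new edges inside $\Omega_a$ except the skeleton. To close a pipe, delete the two edges created by its new switch. Old edges are never deleted, so the graph stays connected. In every state,
$$\sum_{x\in\Omega_a}\deg x=(1+o(1))\,\tilde v_aN,\qquad\operatorname{diam}\Omega_a=O(q^6), \tag{4.1}$$
where the diameter is measured inside the village. Indeed, the skeleton lets us advance about $2q^5$ rim positions in $O(q)$ steps, and each missing rim edge has a detour of length five.

An epoch of length $\tau$ is realized by $\lfloor\tau S\rfloor$ steps of the walker in the graph of that epoch's state. For a function $\phi$ on cells, let $\overline\phi$ equal $\phi(a)$ on $\Omega_a$, and $\max\{\phi(a),\phi(b)\}$ on every cable built between $\Omega_a$ and $\Omega_b$.

**Lemma 4.1 (Uniform transfer).** *Let $\eta>0$, and let $q$ be large enough in terms of $d,D,M,\eta$. Let $\Pi$ and $\widehat\Pi$ be the transition matrices of the particle and the walker over at most $M$ consecutive epochs. Then every $M$-tame $\phi$ satisfies*
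$$\widehat\Pi\,\overline\phi\le(1+\eta)\,\overline{\Pi\phi}.$$

*Proof.* Jump rates are bounded, so $e^{\tau\mathcal L}\phi$ lies between two positive constant multiples of $\phi$, and is again tame with a larger constant. By iteration, it suffices to treat one epoch. Let $\tau$ be its length and $P$ its equal-neighbor matrix, and put $k=\lfloor\tau S\rfloor$.

For an $M^2$-tame weight $w$, use the norms $\|f\|=\max|f|/w$ on cells and $\|F\|=\max|F|/\overline w$ on vertices. All estimates below are uniform in $w$. Fix a constant $\lambda=O(1)$ with $\lambda\ge\|\mathcal L\|+1$, so that $\|(\lambda-\mathcal L)^{-1}\|\le1$.

Let $\mathcal Hf$ equal $f(a)$ on $\Omega_a$ and be harmonic at all cable vertices. On a cable, it lies between the values of $f$ at the two associated cells. Define $\mathcal Jf=F$ as the unique solution of
$$\lambda F-S(P-I)F=\mathcal H(\lambda f-\mathcal Lf). \tag{4.2}$$

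*Step 1: $\|\mathcal J-\mathcal H\|=o(1)$.* Put $\beta=\|F\|+\|f\|$ and $\beta_a=\beta w(a)$. On $\Omega_a$, its cables and the neighboring villages, we have $|F|=O(\beta_a)$. By (4.2), also $|\Delta F|=O(\beta_a/S)$ there.

The function $\psi=\mathcal H\mathbf 1_a$ is supported on $\Omega_a$ and $O(q^8)$ cable vertices, and $\mathcal E(\psi)=O(1/R)$. Summation by parts gives
$$\mathcal E(\psi F)=-\sum_x\psi(x)^2F(x)\Delta F(x)+\sum_{\text{edges }xy}F(x)F(y)(\psi(x)-\psi(y))^2=O(\beta_a^2/R).$$
Since $\psi=1$ on $\Omega_a$, Cauchy–Schwarz along a path and (4.1) bound the oscillation of $F$ on $\Omega_a$ by $O(\beta_aq^{-1/2})$.

Let $g(a)$ be any value of $F$ on $\Omega_a$. By Lemma 1.1(ii), the expected exit time from a cable is $O(q^{16})=o(S)$. Stopping the walker at this exit time shows that
$$\|F-\mathcal Hg\|=o(\beta).$$

Next we use $\sum\psi\,\Delta F=\sum F\,\Delta\psi$. A cable of conductance $\kappa$ attached to both $\Omega_a$ and $\Omega_b$ contributes to $\Delta\psi$ nonpositive terms with sum $-\kappa$ on $\Omega_a$, and nonnegative terms with sum $\kappa$ on $\Omega_b$. There are no other contributions. Hence
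$$R\sum F\,\Delta\psi=\tilde v_a\,\mathcal Lg(a)+o(\beta_a).$$
On the other hand, (4.1) and (4.2) give
$$R\sum\psi\,\Delta F=\tilde v_a\,(\lambda g-\lambda f+\mathcal Lf)(a)+o(\beta_a).$$
So $\|(\lambda-\mathcal L)(g-f)\|=o(\beta)$, and therefore $\|F-\mathcal Hf\|=o(\beta)$. In particular $\beta\le2\|f\|+o(\beta)$, which completes the step.

*Step 2: the semigroups.* By (4.2) and Step 1,
$$\|S(P-I)\mathcal J-\mathcal J\mathcal L\|=o(1). \tag{4.3}$$
The function $\mathcal Jw$ lies between two positive constant multiples of $\overline w$. By (4.3), $P\mathcal Jw\le(1+O(1/S))\mathcal Jw$. Consequently,
$$P^i\,\overline w\le O(1)\,\overline w\qquad(0\le i\le MS). \tag{4.4}$$
Equation (4.3) also gives $\|P\mathcal J-\mathcal Je^{\mathcal L/S}\|=o(1/S)$. Telescoping over $k$ steps, with (4.4) and Step 1, yields
$$\|P^k\mathcal H-\mathcal He^{\tau\mathcal L}\|=o(1). \tag{4.5}$$

*Step 3: the cables are negligible.* Let $\Gamma$ be the set of cable vertices. Start the walker in $\Omega_a$ or on one of its cables. By Lemma 1.1(i), any given cable contains the walker at time $k$ with probability $O(q^8q^{-17/2})=o(1)$.

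Apply (4.4) with $w=2^{\operatorname{dist}(a,\cdot)}$. The cables having an end at distance more than $j$ from $a$ then carry total probability $O(2^{-j})$. There are only $O(M^{j+1})$ other cables. Letting $q\to\infty$ and then $j\to\infty$ shows that $P^k\mathbf 1_\Gamma=o(1)$ uniformly. By Cauchy–Schwarz and (4.4) with $w=\phi^2$,
$$P^k(\mathbf 1_\Gamma\overline\phi)\le o(1)\,\overline\phi .$$

Finally, $\overline\phi\le\mathcal H\phi+\mathbf 1_\Gamma\overline\phi$. Applying (4.5) with $w=\phi$ gives
$$P^k\overline\phi\le\mathcal He^{\tau\mathcal L}\phi+o(1)\,\overline\phi\le(1+o(1))\,\overline{e^{\tau\mathcal L}\phi}.\qquad∎$$

It remains to load the conveyor from the uniform law and to apply the drift inequality to the walker.

*Proof of Theorem 3.1.* We may assume $\varepsilon<1/10$, and it suffices to prove (iii) with $10\varepsilon$ in place of $\varepsilon$. The size of the network is governed by an integer $h\to\infty$. No constant below depends on $h$.

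*Step 1: the truncation.* Take $r,\alpha,\rho$ from Lemma 3.5. Choose $\rho_1\in(\rho,1)$ and a positive integer $\Lambda$ such that $\theta=2^{-1/(r\Lambda)}>\rho_1$. With $Y,Y'$ distributed as in that lemma, put
$$A_0=\varepsilon^{-1}\,\mathbb E\,2^{2Y+Y'+1}.$$
Choose $A\ge A_0$ so large that
$$\frac1A\Big(\frac{A_0}{1-\rho_1/\theta}+\frac2{(1-\rho_1)(1-\theta)}\Big)\le\varepsilon. \tag{4.6}$$
The schedule runs from time $-1$ to time $L=\Lambda h$. Define thresholds $\Theta_t=A\theta^{t-L}$, so that $\Theta_0=A2^{h/r}$ and $\Theta_L=A$.

If $V_t\le\Theta_t$ on block $(u,\ell)$, taking logarithms gives
$$|u|+\ell/\Lambda\le|u|+r|\ell-t|+t/\Lambda\le h+r\log_2(A/\alpha). \tag{4.7}$$
Put $h_0=\lceil r\log_2(A/\alpha)\rceil+2r$, and keep the blocks with $|u|+\ell/\Lambda\le h+h_0$. Every block with $V_t\le\Theta_t$ is then interior. The number of blocks kept is
$$\sum_{j=0}^{h+h_0}4^j\big(\Lambda(h+h_0-j)+1\big)\le C_14^h.$$

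To make the system connected, add pipes of conductance $1$ that are closed from the start. They join the outlet of $(u,\ell)$ to that of $(u,\ell+1)$, and the outlet of $(u,0)$ to that of $(u',0)$ for each child $u'$, whenever both blocks are kept.

*Step 2: the reservoirs.* Put $Z=C_1/\varepsilon$ and $\gamma=2\ln(1/\varepsilon)$. A *reservoir* is a pump with $\delta=\varepsilon/(\gamma Z)$ and $\tau=\varepsilon/(K\gamma)$, whose volumes and conductances are then multiplied by $Z$. Its outlet has volume $v_*\le\varepsilon/\gamma$.

Give each block $(u,0)$ with $|u|=h$ its own reservoir. Join the reservoir's outlet to each cell $j$ of the block by a *feed pipe* of conductance $\gamma v_*v_j$. The reservoirs start pumping at time $-1$ and close their internal pipes when they finish. The feed pipes close at time $0$.

On the reservoirs, define $V_t$ as on a block of depth $h+h_0$ in layer $0$. By (4.7), $V_t>\Theta_t$ there.

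Start the particle at time $-1$ with law proportional to the volumes. An isolated pump misses its outlet with probability at most $1/K+\varepsilon$. In addition, each of the following events has probability at most $\varepsilon$:

- the particle starts outside the reservoirs;
- it uses a feed pipe while its reservoir is pumping, which happens at rate at most $K\gamma$;
- it is at the outlet when pumping ends and is not fed by time $0$, which has probability at most $e^{-\gamma/2}$;
- it returns from the conveyor to a reservoir, which happens at rate at most $\gamma v_*$;
- the clock counts during $[-1,0]$ satisfy $2^{2Y+Y'+1}>A_0$.

Outside these events, the particle enters the conveyor at depth $h$ in layer $0$, and $V_0(X_0)\le2^{h/r}2^{2Y+Y'+1}\le A_02^{h/r}$. Therefore
$$\mathbb P\big(V_0(X_0)>A_02^{h/r}\big)\le1/K+6\varepsilon. \tag{4.8}$$

*Step 3: passage to the walker.* For some $M$ independent of $h$, the system is $M$-bounded, each interval $[t,t+1]$ consists of at most $M$ epochs, and every $V_t$ is $M$-tame.

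Choose $\eta\le\varepsilon$ with $(1+\eta)\rho\le\rho_1$, and fix $q$ as in Lemma 4.1. Villages have $(1+o(1))v_aN/D$ vertices, whereas cables have $O(q^8)$. After enlarging $q$, a uniform vertex can therefore be coupled with the particle's initial cell so that it lies in that cell's village with probability at least $1-\varepsilon$. This choice of $q$ is independent of $h$.

Start the walker uniformly, and let $\widehat X_t$ be its position after the epochs up to time $t$. Define
$$\mathcal A_0=\{\overline V_0(\widehat X_0)\le A_02^{h/r}\},\qquad\mathcal A_t=\mathcal A_{t-1}\cap\{\overline V_t(\widehat X_t)\le\Theta_t\}.$$
Apply Lemma 4.1 on $[-1,0]$ to the $2$-tame function $1+\mathbf 1\{V_0>A_02^{h/r}\}$. Together with (4.8), this gives
$$\mathbb P(\mathcal A_0^c)\le1/K+7\varepsilon+2\eta\le1/K+9\varepsilon .$$

*Step 4: concentration.* If $\overline V_t(x)\le\Theta_t$, then the one or two cells associated with $x$ lie in interior blocks. At such a vertex, Lemmas 3.5 and 4.1 give
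$$\widehat\Pi_t\overline V_{t+1}(x)\le\rho_1\overline V_t(x)+2 .$$
By induction, for $1\le t\le L$,
$$\mathbb E\big[\overline V_t(\widehat X_t)\,\mathbf 1_{\mathcal A_{t-1}}\big]\le\rho_1^tA_02^{h/r}+\frac2{1-\rho_1}.$$
Divide by $\Theta_t$ and sum over $t$. Markov's inequality and (4.6) yield $\mathbb P(\mathcal A_0\setminus\mathcal A_L)\le\varepsilon$.

So, with probability at least $1-1/K-10\varepsilon$, the walker ends in $B'=\{\overline V_L\le A\}$. A cell with $V_L\le A$ lies in a block with $|u|\le r\log_2A$ and $|\ell-L|\le\log_2(A/\alpha)$. Since $q$ is fixed, $|B'|$ is bounded independently of $h$.

*Step 5: reversal of time.* Before the steps above, let the walker take one step in the full $D$-regular graph. This preserves the uniform law. After them, let it take one step in the graph of old edges. Let $B$ be the set of neighbors of $B'$ in that last graph, so $|B|\le d|B'|$.

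The walker has used $T\le(L+1)S+2$ decreasing graphs. Since $n\ge4^h$, we have $T=O(\log n)$. List these graphs in reverse order as $G_1\subseteq\dots\subseteq G_T$, and put $G_k=G_T$ for $k>T$. Statements (i) and (ii) hold by construction. By (2.1),
$$\chi_B(T)\ge1-d/D-10\varepsilon .$$
Since $P_T$ is doubly stochastic, $\chi(k)=\chi(T)$ for all $k\ge T$. ∎

## 5. Conclusions

For equal-neighbor averaging, the direction in which a network changes matters. If it only loses edges and isolates nobody, the first round certifies pre-uniform wisdom. If it gains edges with degrees between $d\ge2$ and $D$, the supremum of the asymptotic influence of bounded families is exactly $1-d/D$, even when the first and last graphs are regular and connected.

The construction chooses both the graphs and the timetable, and it may add many edges in one round. We do not know whether a similar loss of wisdom is possible when the initial graph is an expander, or when the new edges arrive in uniformly random order.
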